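# THE PRICE OF AN UNKNOWN CENTER IN BIAS-ROBUST M-ESTIMATION OF SCATTER

Claude

*Autonomous unpublished manuscript*

Adrover proved that, when the center is known, Tyler's functional has the smallest maximum bias $b_T(\varepsilon)$ among M-functionals of scatter. We show that this optimality is lost when the center is estimated. Our targets are normal variance mixtures in dimension $m\ge2$. In the worst case over these targets, Tyler's functional with any equivariant center has bias at least $b_T(2\varepsilon)$, and every monotone M-functional has bias at least $b_T(\varepsilon/(1-\varepsilon))$. For large $m$, multivariate $t$-functionals nearly attain the latter bound. At a fixed target satisfying a negative moment condition, the minimax bias of Maronna's simultaneous equations, counting all their solutions, is $b_T(\varepsilon)(1+m\varepsilon^2+o(\varepsilon^2))$ as $\varepsilon\to0$. The constant $m$ is approached by $t$-functionals whose degrees of freedom tend to zero with $\varepsilon$. It cannot be approached with Tyler's equation.

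## 1. Introduction

An arbitrarily small fraction of outliers can distort a sample covariance matrix without limit. Maronna (1976) proposed to replace it by the solution of two weighted moment equations, one for the center and one for the scatter. Tyler (1987) studied the limiting scatter equation that retains only the directions of the observations. Hettmansperger and Randles (2002) coupled that equation with a spatial median.

Maronna and Yohai (1990) studied the maximum bias of scatter functionals over an $\varepsilon$-contamination neighborhood. Measuring bias by the condition number, Adrover (1998) computed it for M-functionals with known center. He proved that Tyler's curve $b_T(\varepsilon)$ is the lowest one at every unimodal elliptical target.

Less is known when the center is estimated. Kent and Tyler (1991) and Dudley, Sidenko and Wang (2009) treat existence and uniqueness for the functionals derived from the multivariate $t$ likelihood. Dümbgen and Tyler (2005) show that with $\nu\ge1$ degrees of freedom their breakdown point at smooth distributions is $1/(m+\nu)$. Adrover and Ruiz (2025) note that maximum bias calculations for scatter usually omit the estimation of location because the analysis becomes intractable.

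We ask how much of Adrover's theorem survives without a known center. For targets that are normal variance mixtures, the answers are as follows.

1. In the worst case over targets, Tyler's functional has bias at least $b_T(2\varepsilon)$, whatever equivariant center is used. No monotone M-functional does better than $b_T(\varepsilon/(1-\varepsilon))$.
2. For $\nu=1$, and for suitable $\nu<1$, the $t$-functional has exactly the same maximum bias as with known center. It follows that for $m\ge5$ and $\varepsilon<1/(m+1)$, the smallest worst-case bias is $b_T(\varepsilon^*)$, where
$$\frac1\varepsilon-1-\frac{8}{(m-4)^2}\le\frac1{\varepsilon^*}\le\frac1\varepsilon-1 .$$
3. At each target satisfying a negative moment condition, including the normal, the minimax bias of the simultaneous equations is $b_T(\varepsilon)(1+m\varepsilon^2+o(\varepsilon^2))$, all solutions being counted. The constant $m$ does not depend on the target. Tyler's equation gives a strictly larger constant, and so does every monotone location score.

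The mechanism is the following. Seen from a displaced center, the good observations near the true center all have about the same direction, so they act as additional contamination. Tyler's equation gives them full weight. The $t$ equations discount a fraction $\nu/(m+\nu)$ of the mass near the center, at the cost of giving more weight to distant outliers. The best fraction is slightly above $\varepsilon$. This leads to $\nu<1$, where the equations can have several solutions, and we bound all of them.

Section 2 contains the definitions and Section 3 the lower bounds for an arbitrary center. Section 4 gives the maximum bias of the $t$-functionals, and Section 5 their optimality. The proofs are in the Appendix.

## 2. Definitions and notation

Let $m\ge2$. Let $\mathscr G$ be the class of laws $F_0$ of $x=\sigma g$, where $g\sim N_m(0,I)$ and $\sigma>0$ is independent of $g$. By equivariance there is no loss in taking the target to have center $0$ and shape $I$. Put
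$$\mathscr F_\varepsilon=\{(1-\varepsilon)F_0+\varepsilon H: H\text{ arbitrary}\},\qquad 0<\varepsilon<1/2 .$$
We write $\gamma(V)$ for the ratio of the largest to the smallest eigenvalue of a positive definite matrix $V$, and $e_1$ for the first coordinate vector.

Given $(t,V)$, let $y=V^{-1/2}(x-t)$ and $U=y/|y|$. Maronna's equations at a distribution $G$ are
$$E_G\,w(|y|)\,y=0, \tag{2.1}$$
$$E_G\,\psi(|y|^2)\,UU'=I, \tag{2.2}$$
where both integrands are zero at $y=0$. We use the following conditions. The first two are weaker than Maronna's.

**(B1)** $\psi$ is continuous and nondecreasing, $\psi(0)=0$, and $m<K:=\psi(\infty)<\infty$.

**(B2)** $w\ge0$ is nonincreasing and not identically zero on $(0,\infty)$, and $d\,w(d)$ is bounded.

**(B3)** $E\sigma^{-m-2}<\infty$.

Condition (B3) is assumed only where stated. It holds for normal and Student targets and for finite normal mixtures. *Tyler's equation* is (2.2) with $\psi\equiv m$, in which case we put $K=m$. We use it only at distributions with no atom at $t$.

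An *M-procedure* $P$ consists of (2.2), with $\psi$ satisfying (B1) or equal to Tyler's, and a rule for the center. A *simultaneous* procedure uses (2.1) with $w$ satisfying (B2). A *plug-in* procedure takes $t=\theta(G)$, where $\theta$ is any functional equivariant under the maps $x\mapsto\pm x+a$. Define
$$b(P,F_0,\varepsilon)=\sup\{\gamma(V):(t,V)\text{ is a solution at some }G\in\mathscr F_\varepsilon\},$$
$$\bar b(P,\varepsilon)=\sup_{F_0\in\mathscr G}b(P,F_0,\varepsilon).$$
The known-center bias $b_0(\psi,F_0,\varepsilon)$ is defined in the same way from (2.2) with $t=0$.

The function
$$h(b)=E\frac{g_m^2}{g_1^2/b+g_2^2+\dots+g_m^2},\qquad b\ge1,$$
increases from $1/m$ to $1/(m-1)$. Tyler's known-center bias is given by $m\,h(b_T(\varepsilon))=1/(1-\varepsilon)$ for $\varepsilon<1/m$ [Adrover (1998), Theorem 3.1]. We set $b_T(\varepsilon)=\infty$ for $\varepsilon\ge1/m$.

For a finite measure $G$, let $S(G,V)$ be the left side of (2.2) with $t=0$. The next lemma is a symmetrized form of Adrover's Lemma 3.3.

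**LEMMA 2.1.** *Let $A$ be positive semidefinite, with $\operatorname{tr}A<K$ under (B1) and $\operatorname{tr}A=m$ in Tyler's case. For every $V$ there is a distribution $H$, symmetric about $0$, with $S(H,V)=A$.*

## 3. Lower bounds for an arbitrary center

Two kinds of contamination constrain $K$ from opposite sides. Distant outliers penalize a large $K$. A copy of the central part of the target, placed beside it, penalizes a small $K$. The second construction uses the maximum of two translated densities, as in the location bounds of Huber (1964) and He and Simpson (1993).

**THEOREM 3.1.** *Every M-procedure satisfies*
$$\bar b(P,\varepsilon)\ \ge\ b_T\Big(\max\Big\{\frac{\varepsilon K}m,\ 1-\frac{(1-2\varepsilon)K}m\Big\}\Big)\ \ge\ b_T\Big(\frac{\varepsilon}{1-\varepsilon}\Big).$$
*In particular, $\bar b(P,\varepsilon)\ge b_T(2\varepsilon)$ if $P$ uses Tyler's equation.*

The targets in the proof are mixtures of two concentric normal laws. They therefore satisfy the unimodality assumption of Adrover's theorem.

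## 4. Maximum bias of the $t$-functionals

Let $P_\nu$ be the simultaneous procedure with
$$w(d)=\frac1{\nu+d^2},\qquad \psi_\nu(s)=\frac{Ks}{\nu+s},\qquad K=m+\nu .$$
Suppose that $\varepsilon K<\nu\le1$, and put $c=(1-\varepsilon)K$, so that $c>m$. By Theorem 3.1 and equation (4.4) of Adrover (1998), the value $b=b_0(\psi_\nu,F_0,\varepsilon)$ satisfies, for some $\lambda>0$,
$$cE\frac{z_m^2}{\lambda+|z|^2}=1,\qquad cE\frac{|z|^2}{\lambda+|z|^2}=m-\varepsilon K, \tag{4.1}$$
where $z=(b^{-1/2}x_1,x_2,\dots,x_m)'$ and $x\sim F_0$. Define
$$A_m=1+\frac8{(m-4)^2}\quad(m\ge5),\qquad 
\nu_0(\varepsilon)=\begin{cases}m^3\varepsilon/(m^2-4),&m\ge3,\\ \varepsilon\log(1/\varepsilon),&m=2.\end{cases}$$

**THEOREM 4.1.** *Let $F_0\in\mathscr G$ and $\varepsilon K<\nu\le1$. Then $P_\nu$ has a solution at every $G\in\mathscr F_\varepsilon$. Moreover,*
$$b(P_\nu,F_0,\varepsilon)=b_0(\psi_\nu,F_0,\varepsilon)$$
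*in each of the following cases:*

(i) *$\nu=1$;*

(ii) *$m\ge5$ and $\nu\ge A_m\varepsilon K$;*

(iii) *$m\ge3$, $\nu=\kappa\nu_0(\varepsilon)$ with $\kappa>1$, and $\varepsilon$ is below a threshold depending only on $m$ and $\kappa$;*

(iv) *$m=2$, (B3) holds, $\nu=\kappa\nu_0(\varepsilon)$ with $\kappa>1$, and $\varepsilon$ is below a threshold depending on $F_0$ and $\kappa$.*

*In cases* (i)–(iii), *$\bar b(P_\nu,\varepsilon)=b_T(\varepsilon K/m)$.*

## 5. Optimality of the $t$-functionals

We first consider the worst case over targets.

**THEOREM 5.1.** (a) *No M-procedure has $\bar b(P,\varepsilon)<\infty$ at $\varepsilon\ge1/(m+1)$. For $\varepsilon<1/(m+1)$, the Cauchy procedure has $\bar b(P_1,\varepsilon)=b_T((m+1)\varepsilon/m)<\infty$. Every M-procedure for which $\bar b$ is finite on this whole range satisfies $\bar b(P,\varepsilon)\ge\bar b(P_1,\varepsilon)$ throughout it.*

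(b) *Let $m\ge5$ and $\varepsilon<1/(m+1)$. The infimum of $\bar b(P,\varepsilon)$ over all M-procedures is $b_T(\varepsilon^*)$, where $1/\varepsilon-A_m\le1/\varepsilon^*\le1/\varepsilon-1$.*

For $m=2$ we have $b_T(\varepsilon)=(1-2\varepsilon)^{-2}$. Figure 1 of Adrover (1998) shows Tyler's curve below the Cauchy curve in this dimension. With an estimated center, the worst-case curves are in the opposite order. The Cauchy procedure has $(1-3\varepsilon)^{-2}$. Tyler's has at least $(1-4\varepsilon)^{-2}$, and is infinite from $\varepsilon=1/4$ on. At $\varepsilon=0.2$ these values are $6.25$ and $25$.

Tyler's equation also loses its optimality at a fixed target. Let $R_*=\sigma\chi_{m+2}$, with independent factors, and put
$$C(F_0)=m\,\frac{E R_*^{-2}}{(E R_*^{-1})^2}.$$
Since $R_*$ is not constant, $C(F_0)>m$.

**THEOREM 5.2.** *Let $m\ge2$, let $F_0\in\mathscr G$ satisfy (B3), and let $\varepsilon\to0$.*

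(a) *The infimum over all simultaneous procedures is*
$$\inf_P b(P,F_0,\varepsilon)=b_T(\varepsilon)\,\big(1+m\varepsilon^2+o(\varepsilon^2)\big).$$

(b) *For fixed $\kappa>1$ and $\nu=\kappa\nu_0(\varepsilon)$,*
$$b(P_\nu,F_0,\varepsilon)=b_T(\varepsilon)\,\big(1+\kappa m\varepsilon^2+o(\varepsilon^2)\big).$$

(c) *The infimum over the simultaneous procedures that use Tyler's equation, or have $d\,w(d)$ nondecreasing, is at least $b_T(\varepsilon)(1+C(F_0)\varepsilon^2+o(\varepsilon^2))$.*

REMARK. The infima allow $(w,\psi)$ to depend on both $\varepsilon$ and $F_0$, whereas the tuning in (b) does not involve $F_0$. Part (c) includes the Hettmansperger–Randles functional. The lower bounds in Theorem 5.2 count all solutions of the equations, so they do not cover rules that select one of them. Theorem 3.1 does cover any equivariant selection of the center. We have not found the exact minimax value at a fixed $\varepsilon$, and the gap in Theorem 5.1(b) remains open.

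## APPENDIX

**PROOF OF LEMMA 2.1.** If $A=0$, take $H=\delta_0$. Otherwise write $A=\sum a_iu_iu_i'$ with orthonormal $u_i$, and choose $r>0$ with $\psi(r^2)=\operatorname{tr}A$. Put mass $a_i/(2\operatorname{tr}A)$ at each of the points $\pm rV^{1/2}u_i$. □

**PROOF OF THEOREM 3.1.** If $G$ is symmetric about a point, then that point equals $\theta(G)$ and solves (2.1). By translation equivariance, it suffices to find $G$, symmetric about $0$ and dominating a translate of $(1-\varepsilon)F_0$, such that $S(G,V)=I$ for $V=\operatorname{diag}(b,1,\dots,1)$.

Write $h=h(b)$, $M=\operatorname{diag}(1-(m-1)h,h,\dots,h)$ and $N_s=N_m(0,s^2I)$. Then $\operatorname{tr}M=1$ and $M\le hI$. As $s\to\infty$, $S(N_s,V)\to KM$, and under (B1) also $S(N_{1/s},V)\to0$. Put
$$\varepsilon_1=\varepsilon K/m,\qquad\varepsilon_2=1-(1-2\varepsilon)K/m .$$

*The bound $b_T(\varepsilon_1)$.* In Tyler's case $\varepsilon_1<\varepsilon_2$, so we may assume (B1). Let $1\le b<b_T(\varepsilon_1)$. Then $1/h>m-\varepsilon K$, and we can choose $\omega>0$ with
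$$m-\varepsilon K<\omega<\min\{1/h,(1-\varepsilon)K\}.$$
Take $F_0=(1-\pi)N_{1/s}+\pi N_s$, where $\pi=\omega/((1-\varepsilon)K)$. As $s\to\infty$, the matrix $I-(1-\varepsilon)S(F_0,V)$ tends to $I-\omega M$. For large $s$ it is therefore positive definite with trace below $\varepsilon K$. Lemma 2.1 supplies the contamination.

*The bound $b_T(\varepsilon_2)$.* We may assume $0<\varepsilon_2<1/m$. Indeed, the neighborhoods are nested, so the case $\varepsilon_2\ge1/m$ follows by decreasing $\varepsilon$ and letting $\varepsilon_2\uparrow1/m$.

For $\varepsilon'<\varepsilon$ close to $\varepsilon$, put $\omega=(1-\varepsilon-\varepsilon')K$ and $a=1-\varepsilon+\varepsilon'$. Define $b$ by $\omega h(b)=a$. Then $b\to b_T(\varepsilon_2)$ as $\varepsilon'\uparrow\varepsilon$. The number $\psi_*=(ma-\omega)/(2\varepsilon')$ lies in $(0,m]$ and equals $m$ in Tyler's case. Choose $\delta>0$ with $\psi(\delta^2/b)=\psi_*$, and let superscripts $\pm$ denote translation by $\pm\delta e_1$. Set
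$$(1-\varepsilon)F_0=\varepsilon'N_{1/s}+(1-\varepsilon-\varepsilon')N_s,$$
$$G_0=\varepsilon'(N_{1/s}^++N_{1/s}^-)+(1-\varepsilon-\varepsilon')\max(N_s^+,N_s^-),$$
where the maximum is taken between densities. The measure $G_0$ is symmetric and dominates $(1-\varepsilon)F_0^+$.

As $s\to\infty$, the total variation distance from $N_s^\pm$ to $N_s$ tends to zero. Hence the mass $a_s$ of $G_0$ tends to $a<1$, and
$$S(G_0,V)\to2\varepsilon'\psi_*e_1e_1'+\omega M=aI .$$
Thus $(I-S(G_0,V))/(1-a_s)\to I$. In Tyler's case this matrix has trace exactly $m$. For large $s$, Lemma 2.1 represents it as $S(H,V)$, and $G=G_0+(1-a_s)H$ has the required properties.

Finally, $(1-2\varepsilon)\varepsilon_1+\varepsilon\varepsilon_2=\varepsilon$, so $\max(\varepsilon_1,\varepsilon_2)\ge\varepsilon/(1-\varepsilon)$. □

**Preliminaries for Theorem 4.1.** Let $\varepsilon K<\nu\le1$, and let $(t,V)$ be any solution of $P_\nu$ at $G=(1-\varepsilon)F_0+\varepsilon H$. After a rotation, $V^{-1}=\operatorname{diag}(p_1,\dots,p_m)$ with $p_1\le\dots\le p_m$. Expectations without a subscript refer to $F_0$. Write $y=z+\mu$, where $z=V^{-1/2}x$, and put
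$$Q=\nu+|y|^2,\quad q=\nu+|\mu|^2,\quad k=\sum_j\frac{p_j}{p_m},\quad h_V=E\frac{z_m^2}{|z|^2},\quad \eta=m-\frac1{h_V}.$$
Since $h_V\ge h(\gamma(V))$, we have $\gamma(V)\le b_T(\eta/m)$.

The trace of (2.2) gives $KE_GQ^{-1}=1$, an identity of Kent, Tyler and Vardi (1994). Together with (2.1) and (2.2), it yields
$$KE_G\frac{(a_0+a'y)^2}{Q}=a_0^2+|a|^2\qquad\text{for all }a_0\in\mathbb R,\ a\in\mathbb R^m. \tag{A.1}$$
Let $\alpha=\varepsilon KE_HQ^{-1}$, $n_0=cEQ^{-1}$ and $n=cE(y/Q)$. Then $0<\alpha\le\varepsilon K/\nu<1$ and $\varepsilon KE_H(|y|^2/Q)=\varepsilon K-\nu\alpha$. Since $n=-\varepsilon KE_H(y/Q)$, the Cauchy–Schwarz inequality gives $|n|^2\le\alpha(\varepsilon K-\nu\alpha)$. Therefore
$$n_0=1-\alpha,\qquad |n|^2\le\alpha\varepsilon K n_0,\qquad cE\frac{|y|^2}Q=m-\varepsilon K+\nu\alpha . \tag{A.2}$$

For $s>0$ define
$$r_j=\frac1{1+2s\sigma^2p_j},\quad W=\prod_jr_j^{1/2},\quad L=s\Big(\nu+\sum_j\mu_j^2r_j\Big),\quad \rho=\frac{p_mr_m}{\sum_jp_jr_j},$$
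and write $\langle f\rangle=cE\int_0^\infty fWe^{-L}\,ds$. The function $L$ increases in $s$, and $\nu s\le L\le qs$. Also
$$1/\rho=m-\sum_j(1-p_j/p_m)\,r_j, \tag{A.3}$$
so $\rho$ is nonincreasing in $s$ and $1/m\le\rho\le1/k$.

Given $\sigma$, the mean of $e^{-sQ}$ is $We^{-L}$. After tilting by $e^{-sQ}$, the coordinate $y_j$ is $N(\mu_jr_j,\sigma^2p_jr_j)$. Since $1/Q=\int_0^\infty e^{-sQ}ds$, we get
$$n_0=\langle1\rangle,\qquad n_j=\mu_j\langle r_j\rangle,\qquad cE\frac{y_j^2}Q=v_j+\mu_j^2\langle r_j^2\rangle,$$
where $v_j=\langle\sigma^2p_jr_j\rangle$. Put
$$B=\sum_j\mu_j^2\langle r_j^2\rangle,\qquad B'=\tfrac12(m-k)|\mu|^2\langle(1-r_m)^2\rangle .$$
By (A.1), (A.2) and $r_m\le r_j\le1$,
$$v_m\le1,\quad \sum_jv_j=m-\varepsilon K+\nu\alpha-B,\quad B\le\frac{|n|^2}{\langle r_m\rangle},\quad |\mu|\le\frac{|n|}{\langle r_m\rangle}. \tag{A.4}$$

Let $\zeta$ be a random variable with $\Pr(\zeta>s\mid\sigma)=W$. Its conditional density is $W\sigma^2\sum_jp_jr_j$. Inside expectations we evaluate $\rho$, $L$ and $r_j$ at $s=\zeta$. Then
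$$v_m=cE\rho e^{-L},\qquad \sum_jv_j=cEe^{-L},$$
and in the same way, for $\lambda\ge0$,
$$E\frac{z_m^2}{\lambda+|z|^2}=E\rho e^{-\lambda\zeta},\qquad E\frac{|z|^2}{\lambda+|z|^2}=Ee^{-\lambda\zeta}.$$
These identities also hold given $\sigma$, so $E(\rho\mid\sigma)=h_V$. Chebyshev's inequality for monotone functions, applied given $\sigma$, now gives
$$v_m\ge h_V\sum_jv_j,\qquad E\rho e^{-\lambda\zeta}\ge h_VEe^{-\lambda\zeta}. \tag{A.5}$$

**LEMMA A.1.** (a) *$cE\rho e^{-q\zeta}\le1$ and $cEe^{-q\zeta}\ge c-1$. The second inequality is strict if $\mu\ne0$.*

(b) *$\eta\le m+1-c<1$ and $\eta\le\varepsilon K+B$.*

(c) *$(m-k)k/(k+2)\le\eta$.*

(d) *If $k>2$, then*
$$B+B'\le\Big(\frac{k^2}{k^2-4}+\frac{4\eta}{(k-2)^2}\Big)\alpha\varepsilon K .$$

**PROOF.** (a) Let $l$ be an affine function of $y$, and let subscripts $\pm$ denote values at $\pm z$. By Cauchy–Schwarz, for either sign,
$$\frac12\Big(\frac{l_+^2}{Q_+}+\frac{l_-^2}{Q_-}\Big)\ge\frac{((l_+\pm l_-)/2)^2}{q+|z|^2}.$$
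Take $l=y_m$ with the minus sign. Then (A.1) and the symmetry of $F_0$ give the first claim. Taking $l=\nu+\mu'y=q+\mu'z$ with the plus sign gives
$$cE\frac{q}{q+|z|^2}\le\frac{\nu^2+|\mu|^2}{q}\le1,$$
which is the second claim. Here equality in Cauchy–Schwarz requires $\mu'z=0$ or $|z|^2=q$. This is a null event if $\mu\ne0$.

(b) Combine (A.5) with (a) for the first bound, and with (A.4) for the second.

(c) Fix $\sigma$ and $j$. We have $\sum_ip_ir_i\ge kp_mr_m\ge kp_jr_j$. Logarithmic differentiation shows that $Wr_j^{-k/2}$ is nonincreasing in $s$. Hence, in the variable $r=r_j\in(0,1)$, each of the measures $W\,ds$ and $We^{-L}ds$ has the form
$$f(r)\,r^{k/2-2}\,dr\qquad\text{with $f$ nondecreasing}. \tag{A.6}$$
Given $\sigma$, the law of $\zeta$ weighted by $\rho$ is proportional to $r_mW\,ds$. Comparison with the Beta$(k/2,1)$ law gives $E\rho r_m\ge h_Vk/(k+2)$. By (A.3), $m\rho-1\ge(m-k)\rho r_m$. Take expectations and use $mh_V-1=\eta h_V$.

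(d) Let $r_0=(k-2)/(k+2)$. The function $(1-r)(r-r_0)$ has integral zero against $r^{k/2-2}dr$, and it changes sign once, from negative to positive. By (A.6), $\langle(1-r_j)(r_j-r_0)\rangle\ge0$, that is,
$$\langle r_j^2\rangle+r_0n_0\le(1+r_0)\langle r_j\rangle .$$
As in the proof of Kantorovich's inequality, the arithmetic-geometric mean inequality gives
$$\langle r_j^2\rangle n_0\le\frac{(1+r_0)^2}{4r_0}\langle r_j\rangle^2=\frac{k^2}{k^2-4}\langle r_j\rangle^2 .$$
By (A.2), $B\le\alpha\varepsilon Kk^2/(k^2-4)$.

Comparison with the Beta$(k/2-1,1)$ law gives
$$\langle r_m\rangle\ge\frac{k-2}{k}\,n_0,\qquad\langle(1-r_m)^2\rangle\le\frac{8n_0}{k(k+2)}.$$
By (A.4) and (A.2),
$$B'\le\frac{4(m-k)k}{(k+2)(k-2)^2}\,\alpha\varepsilon K .$$
Now apply (c). □

**LEMMA A.2.** *If $\nu=1$, or if $B+B'<\nu\alpha$, then $\gamma(V)\le b_0(\psi_\nu,F_0,\varepsilon)$.*

**PROOF.** This is immediate if $\mu=0$. Otherwise it suffices to find $\lambda>0$ with
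$$cE\rho e^{-\lambda\zeta}\le1,\qquad cEe^{-\lambda\zeta}>m-\varepsilon K. \tag{A.7}$$
Indeed, for $\tilde V=(\lambda/\nu)V$, the matrix $(1-\varepsilon)S(F_0,\tilde V)=cE[zz'/(\lambda+|z|^2)]$ is diagonal, and its last entry is the largest. Under (A.7), its difference from $I$ is positive semidefinite with trace below $\varepsilon K$. By Lemma 2.1, $\tilde V$ is then a known-center solution.

If $\nu=1$, then $c-1=m-\varepsilon K$, and $\lambda=q$ works by Lemma A.1(a).

In the other case, choose $\lambda\in[\nu,q]$ with $cE\rho e^{-\lambda\zeta}=v_m$, and put $\Delta=e^{-L}-e^{-\lambda\zeta}$. Then $E\rho\Delta=0$, and
$$\Delta\le e^{-L}(q\zeta-L)\le e^{-L}\zeta|\mu|^2(1-r_m).$$
We also have $0\le1-k\rho\le1-k/m$ and $s\sigma^2\sum_jp_jr_j=\frac12\sum_j(1-r_j)\le\frac m2(1-r_m)$. Therefore
$$cE\Delta=cE(1-k\rho)\Delta\le B'.$$
By (A.4), $cEe^{-\lambda\zeta}\ge m-\varepsilon K+\nu\alpha-B-B'$, which proves (A.7). □

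**PROOF OF THEOREM 4.1.** *Existence.* The equations describe the critical points of
$$J(t,V)=KE_G\log\frac{Q}{1+|x|^2}+\log\det V .$$
Write $Q=\tilde x'\Gamma\tilde x$ with $\tilde x=(x',1)'$. Then $\det\Gamma=\nu/\det V$. Evaluating $Q$ at $t$ and at $0$ shows that the extreme eigenvalues of $\Gamma$ satisfy $\lambda_{\min}\le\nu\le\lambda_{\max}$.

Fix $c'\in(m,c)$. Since $F_0$ gives no mass to hyperplanes, compactness provides $\delta>0$ such that $(u'\tilde x)^2\ge\delta|\tilde x|^2$ has $G$-probability at least $c'/K$ for every unit vector $u$. Consequently
$$J\ge(c'-m)\log\lambda_{\max}+(K-c'-1)\log\lambda_{\min}-\text{const}.$$
The first coefficient is positive and the second is negative. Thus $J$ has compact sublevel sets and attains its minimum.

*The bias.* Symmetrizing $H$ turns a known-center solution into a solution of $P_\nu$, so $b\ge b_0$. For the reverse inequality we apply Lemma A.2. It settles case (i) at once.

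(ii) Lemma A.1(b) and (c) give $k^2-(m-1)k+2>0$. This quadratic equals $4-m<0$ at $k=1$ and at $k=m-2$. Since $k\ge1$, it follows that $k>m-2$. Lemma A.1(d) now gives $B+B'<A_m\alpha\varepsilon K\le\nu\alpha$.

(iii) All bounds in this case are uniform in $F_0$, $H$ and the solution. Writing $\gamma=\gamma(V)$, we have
$$\frac{c-m}{c-1}\le1-(m-1)h(\gamma)\le E\frac{g_1^2}{g_1^2+\gamma g_2^2}=\frac1{1+\sqrt\gamma}.$$
Since $c-m=\nu-\varepsilon K$ is of exact order $\varepsilon$, we get $\gamma=O(\varepsilon^{-2})$. Also $h_V<1/2$ by Lemma A.1(b), whereas $h_V\to1$ if $p_{m-1}/p_m\to0$. So this ratio is bounded away from zero, and
$$\sigma^2p_m\int_0^\infty W\,ds=\int_0^\infty\prod_j(1+2up_j/p_m)^{-1/2}du=O(1+\log\gamma).$$
On the other hand, $\sigma^2p_m\int_0^\infty r_mW\,ds=h_V\ge1/m$. Both $r_m$ and $e^{-L}$ decrease in $s$, so Chebyshev's inequality gives $n_0/\langle r_m\rangle=O(\log(1/\varepsilon))$.

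By (A.4) and (A.2), $B\to0$. Hence $\eta\to0$, $\gamma\to1$ and $k\to m$. Lemma A.1(d) gives $B+B'\le(1+o(1))\,\alpha\nu_0(\varepsilon)$, which is eventually below $\nu\alpha$.

(iv) Take any sequence of solutions with $\varepsilon\to0$. Put $\ell=\log(1/\varepsilon)$ and $\iota=E\sigma^{-2}$. Here $\alpha\le\varepsilon K/\nu\to0$, so $n_0\to1$.

By Lemma A.1(a), $v_2\ge\frac c2Ee^{-q\zeta}>\frac12$. For a large fixed $\sigma_0$, the event $\sigma>\sigma_0$ contributes at most $c\Pr(\sigma>\sigma_0)\le\frac14$ to $v_2$. Hence $\langle r_2\rangle\ge1/(4\sigma_0^2p_2)$. By (A.4) and (A.2),
$$B=O(\alpha\varepsilon p_2),\qquad|\mu|^2=O(\alpha\varepsilon p_2^2).$$
The density of $y_2$ is $O(p_2^{-1/2})$, so $n_0=O((\nu p_2)^{-1/2})$ and $p_2=O(1/\nu)$. Therefore $B\to0$ and $\gamma(V)\to1$. The density of $y$ is now $O(1/p_2)$, so $n_0=O(p_2^{-1}\log(2+p_2/\nu))$ and $p_2=O(\ell)$. It follows that $\mu\to0$ and $\eta=O(\varepsilon\ell)$. By Lemma A.1(c), $B'=o(\alpha\varepsilon)$.

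Since $E|x|^{-2}=\infty$ and $n_0$ is bounded, $p_2\to\infty$. Hence $t\to0$. The density of $F_0$ is bounded and continuous, with value $\iota/(2\pi)$ at the origin. This gives $n_0\sim\iota\ell/p_2$, so $p_2\sim\iota\ell$. The substitution $u=2s\sigma^2p_2$ and dominated convergence give
$$p_2\langle r_j^i\rangle\to\iota\int_0^\infty(1+u)^{-i-1}du=\iota/i,\qquad i=1,2 .$$
Thus $B=(1+o(1))|n|^2\ell/2\le(1+o(1))\alpha\varepsilon\ell$, and eventually $B+B'<\nu\alpha$.

*The worst case.* A known-center solution satisfies (A.7) with $\lambda=\nu$. By (A.5) it has $\eta\le\varepsilon K$, so $b_0\le b_T(\varepsilon K/m)$ for every $F_0\in\mathscr G$. Theorem 3.1 gives the matching lower bound for $\bar b$. □

**PROOF OF THEOREM 5.1.** (a) The first two assertions follow from Theorems 3.1 and 4.1(i). If $\bar b$ is finite for all $\varepsilon<1/(m+1)$, the two terms in Theorem 3.1 force $K\le m+1$ and $K\ge m+1$. The first term then gives the comparison with $P_1$.

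(b) Theorem 3.1 gives $1/\varepsilon^*\le1/\varepsilon-1$. If $A_m\varepsilon\le1/(m+1)$, take $K=m/(1-A_m\varepsilon)$. Then $\nu=A_m\varepsilon K\le1$, and Theorem 4.1(ii) gives $1/\varepsilon^*\ge1/\varepsilon-A_m$. Otherwise $P_1$ gives $1/\varepsilon^*\ge1/\varepsilon-1/((m+1)\varepsilon)>1/\varepsilon-A_m$. □

**Preliminaries for Theorem 5.2.** Assume (B3). Put
$$\tau=\frac{\varepsilon}{1-\varepsilon},\qquad\beta_T=\log b_T(\varepsilon),\qquad R=|x|,\qquad\iota=E\sigma^{-2}=mER_*^{-2}.$$
For $\beta,u\ge0$, let $\xi=(e^{-\beta/2}x_1+u,x_2,\dots,x_m)'$ and $U=\xi/|\xi|$. Define
$$\Phi(\varphi,\beta,u)=(m+2)\,E\,\varphi(|\xi|)(U_m^2-U_1^2).$$

**LEMMA A.3.** (a) *As $(\beta,u)\to0$, uniformly over measurable $\varphi$ with values in $[0,1]$,*
$$\Phi(\varphi,\beta,u)=\beta E\varphi(R_*)+q_\varphi(\beta,u)+o(\beta^2+u^2).$$
*Here $q_\varphi$ is a quadratic form whose coefficients are uniformly bounded and tend to zero when $\varphi\to0$ pointwise. For $\varphi\equiv1$ it equals $c_0\beta^2-\iota u^2$, with $c_0$ a constant.*

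(b) *If $f\ge0$ is nonincreasing and $r f(r)$ is bounded, then $0\le Ef(|\xi|)\xi_1\le uEf(e^{-\beta/2}R_*)$. For every nonincreasing $f\ge0$ and $s>0$,*
$$\min(1,s)^{m+2}Ef(R_*)\le Ef(R_*/s)\le\max(1,s)^{m+2}Ef(R_*).$$

**PROOF.** (a) Since $\iota<\infty$, the density of $\xi$ is a twice continuously differentiable function of $(\beta,u)$ with values in $L^1$. Expand it at the origin. The constant term is spherical, and the terms in $u$ and $\beta u$ are odd in $x_1$, so none of them contributes.

Given $\sigma$, the coefficients of $\beta$ and $u^2$ are the normal density multiplied by $(1-g_1^2)/2$ and $(g_1^2-1)/(2\sigma^2)$. For a uniform direction, $EU_1^2(U_1^2-U_m^2)=2/(m(m+2))$. Also $E|g|^2\varphi(\sigma|g|)=mE\varphi(R_*)$. These identities give the stated coefficients. The assertions about $q_\varphi$ follow by dominated convergence.

(b) For $Z\sim N(a,1)$ we have $EZf(Z^2)=aEf(\chi_3^2(a^2))$, where $\chi_3^2(a^2)$ is noncentral chi-square [Bock (1975)]. This variable is stochastically larger than $\chi^2_3$. Applying these facts to $\xi_1$, given $\sigma,x_2,\dots,x_m$, proves the first claim. The second holds because $\Pr(R_*\le r)$ increases in $r$ while $r^{-m-2}\Pr(R_*\le r)$ decreases. □

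The definition of $b_T$ says that $\Phi(1,\beta_T,0)=(m+2)\tau$. Hence $\beta_T=(m+2)\varepsilon+O(\varepsilon^2)$. If $\beta=\beta_T+O(\varepsilon^2)$ and $u\to0$, then
$$\Phi(1,\beta,u)=(m+2)\tau+\beta-\beta_T-\iota u^2+o(\varepsilon^2+u^2). \tag{A.8}$$

**PROOF OF THEOREM 5.2(b).** By Theorem 4.1, the bias $e^\beta$ satisfies (4.1). Since $b_0\le b_T(\varepsilon K/m)$, we have $\beta=O(\varepsilon)$. With $\varphi(r)=\lambda/(\lambda+r^2)$, equations (4.1) give
$$E\varphi(|\xi|)=\nu/c,\qquad\Phi(1-\varphi,\beta,0)=(m+2)\tau,$$
where $u=0$ in $\xi$. Because $e^{-\beta/2}R\le|\xi|\le R$, the first equation implies $\lambda\to0$ and $E\varphi(R)\sim\nu/m$.

Now $E\varphi(R)\sim\lambda\iota/(m-2)$ if $m\ge3$, and $E\varphi(R)\sim\frac12\lambda\iota\log(1/\lambda)$ if $m=2$. In both cases,
$$E\varphi(R_*)\sim\frac{\lambda\iota}m\sim\frac{\kappa m\varepsilon}{m+2}.$$
By Lemma A.3(a), $\Phi(1,\beta,0)=(m+2)\tau+\beta E\varphi(R_*)+o(\varepsilon^2)$. Thus $\beta=\beta_T+O(\varepsilon^2)$, and (A.8) gives $\beta-\beta_T=\kappa m\varepsilon^2+o(\varepsilon^2)$. □

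**PROOF OF THEOREM 5.2(a) AND (c).** The upper bound in (a) follows from (b) by letting $\kappa\downarrow1$. For the lower bound, fix $C\in[0,m)$ and put $\beta=\beta_T+C\varepsilon^2$. Take any sequence $\varepsilon\to0$, with pairs $(w,\psi)$ that may vary along it. It suffices to produce solutions with $\gamma(V)=e^\beta$ along a subsequence. We assume (B1) until Step 6.

*Step 1: reduction to two inequalities.* Replacing $w(d)$ and $\psi(d^2)$ by $w(ad)$ and $\psi(a^2d^2)$ only rescales the solutions $V$. We may therefore assume
$$(1-\varepsilon)E\psi(R^2)+\varepsilon\psi(1)=m. \tag{A.9}$$
Put $\varphi(d)=1-\psi(d^2)/K$, $\bar\varphi=E\varphi(R_*)$ and $\Lambda=Ew(R_*)\in(0,\infty)$.

We look for solutions $V=s^2\operatorname{diag}(e^\beta,1,\dots,1)$ and $t=-e^{\beta/2}ue_1$, so that $y=\xi/s$ under $F_0$. Let $D>0$ be a random variable, which will be the value of $|y|$ under the contamination. The trace of (2.2) reads
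$$(1-\varepsilon)E\psi(|\xi|^2/s^2)+\varepsilon E\psi(D^2)=m. \tag{A.10}$$
The left side is continuous and strictly decreasing in $s$. Suppose that, for some $u_*\ge0$, there is a root $s=s(u)$ for every $u\in[0,u_*]$. This root is then continuous in $u$. Suppose also that
$$E\,w(|\xi|/s)\,\xi_1/s\le\tau E[Dw(D)]\quad\text{for all }u\in[0,u_*], \tag{A.11}$$
$$\Phi(1-\varphi(\cdot/s),\beta,u)\le(m+2)\tau(1-E\varphi(D))\quad\text{at }u=u_*. \tag{A.12}$$
We claim that a solution then exists.

If (A.12) is an equality at some $u\in[0,u_*]$, let the contamination have $y=\pm De_1$. By (A.11) and Lemma A.3(b), the probabilities of the two signs can be chosen so that (2.1) holds. The left side of (2.2) is diagonal, with its last $m-1$ entries equal. Equality in (A.12) makes the first entry equal to them, and (A.10) makes the matrix $I$.

Otherwise, by continuity, (A.12) holds strictly at $u=0$. Its left side is then nonnegative, since on each sphere the density of $\xi$ decreases in $U_1^2$. Mix the symmetric contamination $\pm De_1$ with one having radius $D$ and uniform direction. A suitable mixing proportion makes the diagonal entries equal. This proves the claim.

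By (A.8), if $u_*\to0$, condition (A.12) has the form
$$C\varepsilon^2-\iota u_*^2+(m+2)\tau E\varphi(D)+o(\varepsilon^2+u_*^2)\le\Phi(\varphi(\cdot/s),\beta,u_*). \tag{A.13}$$

*Step 2: weights far from Tyler's.* Suppose $\varepsilon K>1$. Take $u_*=0$ and a constant $D$ with $\varepsilon\psi(D^2)=1$. Then (A.10) requires $E\psi=(m-1)/(1-\varepsilon)$, which is solvable for $\varepsilon<1/m$. Inequality (A.12) follows from $E\psi U_m^2\le E\psi/(m-1)=\tau\psi(D^2)$.

Suppose next that $\varepsilon K\le1$ and $\bar\varphi/\varepsilon\to\infty$. Take $u_*=0$ and a constant $D\ge1$ with $\varphi(D)\le\varepsilon$. By (A.9), the left side of (A.10) is at least $m$ at $s=e^{-\beta/2}$. Its limit as $s\to\infty$ is at most $1$. So there is a root $s\ge e^{-\beta/2}$. By Lemma A.3, the right side of (A.13) is at least $(1-o(1))\beta\bar\varphi-O(\varepsilon^2)$. This eventually exceeds the left side, which is $O(\varepsilon^2)$.

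Passing to a subsequence, we may now assume $\bar\varphi\le M\varepsilon$ for a constant $M$. Then
$$\varphi(r)\le M\varepsilon/\Pr(R_*\le r), \tag{A.14}$$
so $\varphi\to0$ pointwise on $(0,\infty)$.

*Step 3: control of the scale.* Our remaining choices will satisfy three conditions:

- $u_*\to0$;
- $D\le r_2$ for a fixed $r_2\ge1$;
- $\varepsilon\Pr(D\le r)=o(\Pr(R\le r))$ uniformly in $r>0$.

We show that $s(u)$ then exists and tends to $1$, uniformly in $u\le u_*$. Fix $s\ne1$ and compare the distribution functions
$$(1-\varepsilon)\Pr(|\xi|\le sr)+\varepsilon\Pr(D\le r)\quad\text{and}\quad(1-\varepsilon)\Pr(R\le r)+\varepsilon1\{r\ge1\}.$$
The density of $F_0$ is positive, bounded and uniformly continuous. On $(0,r_2]$, the ratio of these two functions therefore converges uniformly to $\Pr(R\le sr)/\Pr(R\le r)$, which is bounded away from $1$ there. For $r>r_2$ the contamination terms agree, and we use $e^{-\beta/2}R-u\le|\xi|\le R+u$.

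It follows that, for small $\varepsilon$, the first function is everywhere at least the second if $s>1$, and everywhere at most the second if $s<1$. Since $\psi$ is nondecreasing, (A.9) proves the assertion.

Lemma A.3 and (A.14) now show that the right side of (A.13) is $(m+2)\tau\bar\varphi+o(\varepsilon^2+u_*^2)$. The left side of (A.11) is at most $(1+o(1))u\Lambda$. It is therefore enough to have, for some fixed $\delta,\delta'>0$,
$$u_*\Lambda\le(1-\delta)\tau E[Dw(D)], \tag{A.15}$$
$$\iota u_*^2+(m+2)\tau(\bar\varphi-E\varphi(D))-C\varepsilon^2\ge\delta'(\varepsilon^2+u_*^2). \tag{A.16}$$

*Step 4: location weights concentrated near zero.* Suppose that along a subsequence there are points $d\to0$ with $w(d)>\Lambda d^{-m-3/2}$. Put
$$\pi=\min(\varepsilon,\varepsilon^{1/3}d^{m+1/2}),\qquad u_*=\tfrac12\pi d^{-m-1/2}.$$
Let $D=d$ with probability $\pi/\varepsilon$, and $D=1$ otherwise. Since $\pi=o(d^m)$ and $u_*\le\varepsilon^{1/3}$, the conditions of Step 3 hold. Inequality (A.15) holds with $\delta=1/2$.

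We have $u_*/\varepsilon\to\infty$, and $\varepsilon E\varphi(D)\le\pi\varphi(d)+O(\varepsilon^2)$ by (A.14). If $\pi<\varepsilon$, then $u_*^2=\varepsilon^{2/3}/4$ and $\pi\varphi(d)\le\varepsilon=o(u_*^2)$. If $\pi=\varepsilon$, then $u_*^2=\varepsilon^2d^{-2m-1}/4$, and (A.14) gives $\pi\varphi(d)=O(\varepsilon^2d^{-m-2})=o(u_*^2)$. Thus (A.16) holds.

*Step 5: the main case.* In the remaining case, $w(d)\le\Lambda d^{-m-3/2}$ on a fixed interval $(0,d_0]$. By (B3), $ER_*^{-m-3/2}<\infty$. Also $w(r)\le\Lambda/\Pr(R_*\le r)$. Given $\delta>0$, we can therefore fix an interval $[r_1,r_2]\subset(0,\infty)$ containing $1$ such that, along the whole sequence,
$$\Pr(r_1\le R_*\le r_2)\ge1-\delta,\qquad E\,w(R_*)1\{r_1\le R_*\le r_2\}\ge(1-\delta)\Lambda .$$
Put $u(r)=(1-\delta)\tau rw(r)/\Lambda$, which is $O(\varepsilon)$ on this interval. Let $E'$ denote expectation given $r_1\le R_*\le r_2$. By Cauchy–Schwarz,
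$$(1-\delta)^2\Lambda^2\le E'[R_*^2w(R_*)^2]\;ER_*^{-2}=E'[R_*^2w(R_*)^2]\,\frac{\iota}{m}.$$
Moreover $E'\varphi(R_*)\le\bar\varphi/(1-\delta)$. Hence
$$E'\big[\iota u(R_*)^2+(m+2)\tau(\bar\varphi-\varphi(R_*))\big]\ge(1-\delta)^4m\tau^2-\frac{(m+2)M\delta}{1-\delta}\,\tau\varepsilon .$$
For small $\delta$, the right side exceeds $C'\varepsilon^2$ for some fixed $C'>C$. Choose $d\in[r_1,r_2]$ at which the integrand is at least its mean. Then $D=d$ and $u_*=u(d)$ satisfy the conditions of Step 3, (A.15) and (A.16). This proves the lower bound in (a) under (B1).

*Step 6: part (c).* Now let $0\le C<C(F_0)=\iota/(ER_*^{-1})^2$. Steps 1–4 did not use $C<m$. If $d\,w(d)$ is nondecreasing, take $d=r_2$ in Step 5. Then
$$\varphi(r_2)\le\frac{\bar\varphi}{1-\delta},\qquad(1-\delta)\Lambda\le r_2w(r_2)\,ER_*^{-1}.$$
So $\iota u_*^2\ge(1-\delta)^4C(F_0)\tau^2$, and (A.16) holds for small $\delta$.

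For Tyler's equation, $\varphi\equiv0$ and (A.10) holds identically, so Step 1 applies with $s=1$. Let $w^*=\sup_d d\,w(d)$, so that $\Lambda\le w^*ER_*^{-1}$. Choose a constant $D$ with $Dw(D)\ge(1-\delta)w^*$, and put $u_*=(1-\delta)^2\tau/ER_*^{-1}$. Then (A.15) holds, and so does (A.16) for small $\delta$.

This proves (c). Since $C(F_0)>m$, it also completes (a). □

## REFERENCES

ADROVER, J. G. (1998). Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. *Ann. Statist.* **26** 2301–2320.

ADROVER, J. G. and RUIZ, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

BOCK, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **3** 209–218.

DUDLEY, R. M., SIDENKO, S. and WANG, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* **37** 939–960.

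DÜMBGEN, L. and TYLER, D. E. (2005). On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* **32** 247–264.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

HETTMANSPERGER, T. P. and RANDLES, R. H. (2002). A practical affine equivariant multivariate median. *Biometrika* **89** 851–860.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KENT, J. T. and TYLER, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

KENT, J. T., TYLER, D. E. and VARDI, Y. (1994). A curious likelihood identity for the multivariate $t$-distribution. *Comm. Statist. Simulation Comput.* **23** 441–453.

MARONNA, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

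MARONNA, R. A. and YOHAI, V. J. (1990). The maximum bias of robust covariances. *Comm. Statist. Theory Methods* **19** 3925–3933.

TYLER, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15** 234–251.
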